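# The Exact Price of Withholding Training-Time Model Rewards in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-time model rewards motivate the clients of federated learning (FL) by denying good models to those who contribute little. A client, however, computes its updates at the models that it receives. Wu et al. (2024) noticed in the convergence bound of their algorithm that poorly rewarded clients then degrade every model, and called this *error propagation*. We ask how much of it is unavoidable, and give an exact answer for smooth, strongly convex losses. Suppose that client $i$ must never hold a model within distance $r_i$ of the optimum. Over all first-order mechanisms, the best error that can be guaranteed to a client with $r_i>0$ is $r_i+D$, where $D$ solves one explicit scalar equation. For a client from whom nothing is withheld, it is $D\sqrt{d/(2d+2)}$. These values are exact for every dimension $d$, condition number, number of clients and choice of weights. The hard instances are built on convex bodies of constant width. We also determine the high-dimensional limit when the restrictions may fail with small probability. It is the same up to absolute constants and is reached at an accelerated rate.

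## 1 Introduction

In federated learning (FL), a server trains a model from updates that clients compute on their own data. Data and computation are costly, so a client who receives the same model whatever it contributes has little reason to contribute. One remedy is to pay clients in model quality (Sim et al., 2020; Lyu et al., 2020). Degrading only the final model achieves little, because a client can keep a model that it saw earlier. The *incentive-aware federated learning* (IAFL) algorithm of Wu et al. (2024) therefore differentiates the models throughout training.

This gives each model two roles. It is the client's payment, and it is the point at which the server learns about that client's loss. The performance bound of IAFL reflects the conflict: the bound for each client contains the reward rates of all the others. Wu et al. name this *error propagation*. They counter it by occasionally giving every client a common reference model, which a low contributor can then keep (Tastan et al., 2025).

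An upper bound for one algorithm does not show that such a concession is needed. A better server might probe a low contributor at many poor models, extrapolate its gradient to the optimum, and pass the result only to the high contributors. *If good models are withheld from some clients for the whole of training, how good can the models of the other clients be?*

We determine the answer. Withholding creates a length $D$, the *resolution*. The server can confine the optimum to a set of diameter arbitrarily close to $D$, and in the worst case it can do no better, however long it trains. The optimal guarantee of every client follows from this length.

The conclusion might be blamed on the demand that good models be withheld with certainty. *Does a small probability of failure remove the cost?* In high dimension it changes only absolute constants, although it permits a simple and fast mechanism.

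In summary, we define the resolution and give a mechanism that attains it (Section 4). We prove that no mechanism does better for any client, and then treat restrictions that hold with high probability (Section 5). Finally, we evaluate the cost in a federation of 50 clients (Section 6).

## 2 Related works

**Model rewards.** Sim et al. (2020) and Karimireddy et al. (2022) degrade the final model. Training-time schemes sparsify updates (X. Xu et al., 2021), select clients at different frequencies (Lin et al., 2023), average subsets of updates (Wu et al., 2024), or assign submodels (Wang et al., 2024; Tastan et al., 2025). Their guarantees concern particular algorithms. We know of no earlier lower bound on error propagation that covers all first-order mechanisms.

**Hiding the optimum.** In learner-private optimization (J. Xu et al., 2021), the learner conceals the optimum among decoy queries and pays in query complexity. Kherani & Mitra (2025) shift updates to mislead an eavesdropper. In both settings gradients may still be evaluated near the optimum. We forbid those evaluations, and the price is paid in accuracy.

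**Minimizers under partial information.** Devolder et al. (2014) treat gradients at shifted points as an inexact oracle. Closest in technique, Zamani et al. (2024) use the interpolation conditions of Taylor et al. (2017) to describe the possible minimizers of a sum when the minimizers of the summands are known. There the information is fixed in advance. Here the permitted queries depend on the unknown optimum, so the server's uncertainty itself limits what it may ask. Measuring that uncertainty by a diameter and a radius is standard in information-based complexity (Traub et al., 1988). We also use the extension theorem of Azagra et al. (2018), which goes back to Wells (1973), and the familiar device of a hidden random direction (e.g., Woodworth & Srebro, 2016).

## 3 Notations and backgrounds

For real $a<b$, let $\mathcal F_{a,b}$ be the set of differentiable $f:\mathbb R^d\to\mathbb R$ such that $f-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-f$ are convex. There are $N$ clients with weights $w_i>0$ summing to one. Their losses satisfy $F_i\in\mathcal F_{\mu,L}$ with $0<\mu<L$, as in Assumptions 1 and 2 of Wu et al. (2024). We write $\kappa=L/\mu$ for the condition number (not their sharing coefficient).

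An *instance* is a tuple $(F_i)$ whose global loss $F=\sum_iw_iF_i$ has its minimizer $\theta^*$ in the ball $\|\theta\|\le R$. The *error* of a model $\theta$ is $\|\theta-\theta^*\|$. The server knows $\mu$, $L$, $R$ and the weights.

**Definition 1 (Mechanism).** *A mechanism repeatedly chooses a client $i$ and a model $\theta$, hands $\theta$ to that client, and learns $F_i(\theta)$ and $\nabla F_i(\theta)$. Its choices may be adaptive and randomized. After finitely many steps, it hands each client a final model.*

Computation and the number of steps are unrestricted. Local training is covered by counting each local iterate as a model handed to the client, who does hold it.

**Definition 2 (Floors and guarantees).** *A mechanism respects the floors $r_1,\dots,r_N\ge0$ if every model handed to client $i$ has error at least $r_i$. It guarantees $e_i$ to client $i$ if that client's final model has error at most $e_i$. Both properties must hold with probability one on every instance.*

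A lower contribution calls for a higher floor, and the results apply to any rule for converting one into the other. We assume that some floor is positive.

## 4 Federated learning with reward floors

### 4.1 The resolution

Let $\psi(s,r)=\sqrt{(s+r)^2+r^2}-(s+r)$ for $s,r\geq 0$. The *resolution* $D$ is the solution of

$$
D=(\kappa-1)\sum_{i=1}^N w_i\,\psi(D,r_i). \tag{1}
$$

The right side is positive, continuous and non-increasing in $D$, so the solution exists, is unique and is positive.

**Proposition 1.** *(a) If clients of total weight $w$ have floor $r$ and the rest have floor $0$, then*

$$
D=\frac{k\,r}{1+\sqrt{2+2k}},\qquad k=w(\kappa-1).
$$

*(b) In general, with $\bar r=\sum_iw_ir_i$,*

$$
\frac{\kappa-1}{1+\sqrt{2\kappa}}\;\bar r\;\le\; D\;\le\;\frac{\kappa-1}{1+\sqrt2}\;\bar r .
$$

The proof is in Appendix A.1. For fixed $\kappa$, the resolution is thus comparable to the average floor.

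### 4.2 Implementation of the mechanism

The server keeps a set of candidates for $\theta^*$. It cannot query near a candidate, since that candidate may be the optimum. The next result lets it reject one of two distant candidates by querying beyond both.

For $p\ne p'$, put $\Delta=\|p-p'\|$ and $n=(p-p')/\Delta$. Let $\theta_i^+=p+r_in$, $\theta_i^-=p'-r_in$ and $S_i=\sqrt{(\Delta+r_i)^2+r_i^2}$. Define $Z=\sum_iw_iZ_i$, where

$$
Z_i=\frac{F_i(\theta_i^+)-F_i(\theta_i^-)}{S_i}+\frac{S_i-\Delta-2r_i}{2S_i}\,\big\langle\nabla F_i(\theta_i^+)+\nabla F_i(\theta_i^-),\,n\big\rangle. \tag{2}
$$

**Proposition 2 (Endpoint test).** *Let $\Delta>D$. If $Z\ge0$, then $\|p-\theta^*\|\ge(\Delta-D)/(2\kappa)$. If $Z<0$, the same holds for $p'$.*

The proof is in Appendix A.2. Algorithm 1 applies the test to the two candidates farthest apart.

> **Algorithm 1: Endpoint elimination with tolerance $\eta$**
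>
> 1. Set $U=\{\theta:\|\theta\|\le R\}$.
> 2. Choose $p,p'\in U$ at maximal distance $\Delta$. If $\Delta=0$, let $n$ be any unit vector.
> 3. If $\Delta\le D+\eta$, go to line 6.
> 4. Hand $\theta_i^+$ and $\theta_i^-$ to each client $i$, and compute $Z$ from (2).
> 5. Delete from $U$ the open ball of radius $(\Delta-D)/(2\kappa)$ around $p$ if $Z\ge0$, and around $p'$ otherwise. Go to line 2.
> 6. Give $p+r_in$ to each client with $r_i>0$. Give the other clients the center of the smallest ball containing $U$.

## 5 Theoretical analysis

### 5.1 Optimal performance guarantee

Let $J_d=\sqrt{d/(2d+2)}\in[\frac12,\frac1{\sqrt2})$, the circumradius of a regular simplex with unit edges in $\mathbb R^d$.

**Theorem 1 (Performance bound).** *For $0<\eta\le R$, Algorithm 1 respects the floors. It guarantees $r_i+D+\eta$ to every client with $r_i>0$, and $J_d(D+\eta)$ to every client with $r_i=0$. It performs at most $(1+8\kappa+4\kappa D/\eta)^d\lceil\log_2(2R/\eta)\rceil$ tests.*

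**Theorem 2 (Matching lower bound).** *Let $R\ge D$, and consider any mechanism that respects the floors. If it guarantees $e_i$ to client $i$, then*

$$
e_i\ \ge\ \begin{cases} r_i+D & \text{if } r_i>0,\\ J_dD & \text{if } r_i=0.\end{cases}
$$

*Moreover, for each client there is an instance on which its expected final error is at least $J_dD$.*

The proofs are in Appendices B.1 and B.2. One mechanism approaches all $N$ lower bounds at once. Once the floors are fixed, therefore, no client can gain from a worse guarantee to another.

To prove Theorem 2, we take a convex body $U$ of constant width $D$ and make each of its points the optimum of some instance. In all these instances, client $i$ gives the same answers at distance $r_i$ or more from $U$. The server may move closer only after ruling out a candidate, and it can rule out a candidate only by moving closer.

**Error propagation is unavoidable.** Wu et al. measure a model by its excess loss. Theorem 2 has the following form in that measure.

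**Corollary 1.** *Suppose that, with probability one on every instance, all models handed to client $i$ satisfy $F(\theta)-F(\theta^*)\ge\epsilon_i$. Let $R\ge D$ for the floors $r_i=\sqrt{2\epsilon_i/L}$. Then every client's final model has worst-case expected excess loss at least*

$$
\frac{(\kappa-1)^2}{4\kappa(1+\sqrt{2\kappa})^2}\Big(\sum_iw_i\sqrt{\epsilon_i}\Big)^2 .
$$

The constant tends to $1/8$ as $\kappa\to\infty$. Holding a single client to a slow convergence rate thus holds every client to that rate in the worst case, up to a constant. In particular, the optimum can be promised to one client in the limit only if all floors vanish. Some concession like the recovery step of IAFL is necessary.

**Strictly separated rewards.** A server may wish to promise high contributors a model better than any that the low contributors are allowed to hold. This promise has a sharp threshold.

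**Corollary 2.** *In the setting of Proposition 1(a), let $0<w<1$ and $R\ge D$. A mechanism respecting the floors can guarantee the unrestricted clients an error smaller than $r$ if and only if*

$$
w(\kappa-1)<k_d:=j\Big(1+j+\sqrt{(1+j)^2+1}\Big),\qquad j=1/J_d .
$$

The threshold does not depend on $r$. It decreases from about $12.32$ at $d=1$ to about $7.11$ as $d\to\infty$. Both corollaries are proved in Appendix B.3.

### 5.2 Floors that hold with high probability

Algorithm 1 may need exponentially many tests, and Theorem 2 uses the floors on many instances at once. We now remove both features. Let $\lambda=(\kappa-1)/(\kappa+1)$, and let $\rho>0$ be the solution of

$$
\rho=\lambda\sum_iw_i\sqrt{\rho^2+r_i^2}. \tag{3}
$$

It is unique because the right side is a $\lambda$-Lipschitz function of $\rho$.

**Frozen-coordinate mechanism.** Let $d\ge2$ and fix $\varepsilon>0$. Draw a uniform unit vector $z$, and set $s_i=r_i+\varepsilon R$. Starting from $0$, run $T$ steps of Nesterov's accelerated method on

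$$
G(y)=\sum_iw_iF_i(y+s_iz),\qquad y\perp z .
$$

Whenever the method queries or outputs $y$, hand $y+s_iz$ to client $i$.

**Theorem 3 (High-dimensional law).** *We have $D/2\le\rho\le(1+\sqrt2)D/2$. Moreover, the following hold for $R\ge\rho$ and $0<\varepsilon\le1/(2\kappa)$.*

*(a) On every instance, the frozen-coordinate mechanism has two properties with probability at least $1-2e^{-d\varepsilon^2/2}$. Every affine combination of the models handed to a client $i$ has error at least $r_i$. That client's final error is at most*

$$
\sqrt{r_i^2+\rho^2}+2\kappa\varepsilon R+4\sqrt\kappa\,R\,e^{-T/(2\sqrt\kappa)} .
$$

*(b) Let a mechanism hand out at most $M$ models. Suppose that it respects the floors with probability at least $1-\zeta$ on the single instance $F_1=\dots=F_N=\frac{L+\mu}4\|\cdot-\theta^\circ\|^2$, where $\|\theta^\circ\|\le R-\rho$. Then on some instance, with probability at least $1-\zeta-2Me^{-d\varepsilon^2/2}$, every model handed to every client $i$ has error at least*

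$$
(1-2\kappa\varepsilon)\sqrt{r_i^2+\rho^2}.
$$

The proof is in Appendix B.4. As $d,M\to\infty$ with $\log M=o(d)$ and the other parameters fixed, the optimal error of client $i$ tends to $\sqrt{r_i^2+\rho^2}$. This is within absolute constant factors of $r_i+D$. For equal floors it is $\frac r2(\sqrt\kappa+1/\sqrt\kappa)$, a constant that Zamani et al. (2024, Theorem 5.1) obtain for their different problem.

Part (b) needs no promise from the designer. It applies to IAFL with exact gradients, taking as floors whatever distances IAFL maintains on one quadratic instance.

## 6 Numerical illustration

We evaluate Proposition 1(a) for 50 equally weighted clients, the federation size used by Wu et al. (2024). The entries come from the formula, and no training experiment is involved.

**Table 1:** Optimal guarantee $J_dD/r$ of an unrestricted client as $d\to\infty$. Entries above 1 exceed the floor of the restricted clients.

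| $\kappa$ | 1 client restricted | 10 restricted | 25 restricted |
|---|---|---|---|
| 11 | 0.06 | 0.41 | 0.79 |
| 101 | 0.41 | 1.89 | 3.19 |
| 1001 | 1.89 | 6.72 | 10.83 |

At $\kappa=1001$, keeping one client at distance $r$ from the optimum leaves the other 49 with a worst-case error of almost $2r$.

## 7 Conclusion & discussion

Error propagation is a property of training-time model rewards themselves, and equation (1) gives its exact worst-case size. High-probability floors allow fast training, but in high dimension they do not change the order of the cost.

The results have three limitations. First, they are worst-case statements over $\mathcal F_{\mu,L}$. Losses known to be quadratic can be extrapolated exactly. Second, floors restrict the models that a client holds, not what it can infer. A client could average its two models in Algorithm 1, or remove the frozen offset if it knows the server's starting point. Our lower bounds apply to any stronger requirement that implies the floors, but our mechanisms do not provide such secrecy. Trusted hardware, as used by Tastan et al. (2025), lies outside Definition 1. Third, the upper bounds use noiseless answers, and we do not claim that the number of tests in Theorem 1 is optimal.

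## A Proofs of the propositions

For $r>0$, the number $\psi=\psi(D,r)$ lies in $(0,r)$ and satisfies $r^2=\psi^2+2\psi(D+r)$. Equivalently,

$$
(r-\psi)^2=2\psi(\psi+D). \tag{4}
$$

### A.1 Proof of Proposition 1

In (a), equation (1) reads $D=k\psi$. Then (4) gives $r-\psi=\psi\sqrt{2+2k}$, which yields the formula.

For (b), the upper bound follows from $\psi(D,r)\le\psi(0,r)=r/(1+\sqrt2)$. Since $\psi(D,\cdot)$ is convex, Jensen's inequality gives $D\ge(\kappa-1)\psi(D,\bar r)$. The function $s\mapsto s-(\kappa-1)\psi(s,\bar r)$ is increasing, so $D$ is at least its zero. Part (a) with $w=1$ identifies that zero. ∎

### A.2 Proof of Proposition 2

We use a Peano kernel. Fix $i$, and write $\sigma=\Delta/2$, $\ell=\sigma+r_i$ and $S=S_i$. Then $S^2=2\ell^2+2\sigma^2$, so $\sigma\le S/2\le\ell$. The function $f(s)=F_i\big(\frac{p+p'}2+sn\big)$ has a Lipschitz derivative, with $\mu\le f''\le L$ almost everywhere. On $[-\ell,\ell]$, define

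$$
K(s)=\tfrac12\operatorname{sign}(\sigma-s)+s/S .
$$

Integration by parts gives

$$
\int_{-\ell}^{\ell}Kf''=f'(\sigma)-\Big(\frac12-\frac\ell S\Big)\big(f'(\ell)+f'(-\ell)\big)-\frac{f(\ell)-f(-\ell)}S=f'(\sigma)-Z_i .
$$

We have $\int K=\sigma$. The kernel is negative on $[-\ell,-S/2)$ and $(\sigma,S/2)$, and its negative part has integral

$$
\frac{(\ell-S/2)^2+(S/2-\sigma)^2}{2S}=\frac{S-\ell-\sigma}2=\frac{\psi(\Delta,r_i)}2 .
$$

Writing $f''=\mu+(f''-\mu)$, we obtain

$$
\langle\nabla F_i(p),n\rangle\ge Z_i+\tfrac12\big(\mu\Delta-(L-\mu)\psi(\Delta,r_i)\big).
$$

Average over $i$, and use $\psi(\Delta,r_i)\le\psi(D,r_i)$ and (1). This gives

$$
\langle\nabla F(p),n\rangle\ge Z+\tfrac\mu2(\Delta-D).
$$

If $Z\ge0$, the claim follows from $\|\nabla F(p)\|\le L\|p-\theta^*\|$. Exchanging $p$ and $p'$ changes the sign of $Z$ and gives the other case. ∎

## B Proofs of the performance bounds

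We use two classical facts about $\mathbb R^d$ (see Eggleston, 1958). By Jung's theorem, a set of diameter $\Delta$ lies in a closed ball of radius $J_d\Delta$. Also, every set of diameter $D$ lies in a convex body of constant width $D$, and such a body has diameter $D$.

### B.1 Proof of Theorem 1

**Step 1: The floors.** The set $U$ stays compact, and it always contains $\theta^*$ by Proposition 2. Since $\Delta$ is its diameter, $\langle\theta^*-p',n\rangle\le\Delta$, that is, $\langle p-\theta^*,n\rangle\ge0$. Hence $\|p+r_in-\theta^*\|\ge r_i$. The same argument applies to $p'-r_in$. This covers every model handed to a client with a positive floor.

**Step 2: The guarantees.** At termination, $\|p+r_in-\theta^*\|\le r_i+\Delta\le r_i+D+\eta$. Jung's theorem gives the bound for the other clients.

**Step 3: The number of tests.** Group the tests by the value $h\in\{\eta,2\eta,4\eta,\dots\}$ for which $h<\Delta-D\le2h$. There are at most $\lceil\log_2(2R/\eta)\rceil$ groups. Within a group, the centers of the deleted balls are at least $h/(2\kappa)$ apart and lie within $D+2h$ of the first center. Comparing volumes bounds their number by

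$$
\big(1+4\kappa(D+2h)/h\big)^d\le(1+8\kappa+4\kappa D/\eta)^d. \qquad ∎
$$

### B.2 Proof of Theorem 2

**Step 1: The instances.** Take a regular simplex with edge length $D$, centroid $0$ and vertices $p_0,\dots,p_d$. Let $U$ be a body of constant width $D$ containing it. Since $0\in U$ and $D\le R$, the body lies in the ball of radius $R$. Set

$$
a_i=(L-\mu)\,\psi(D,r_i)/D .
$$

Equation (1) says exactly that $\sum_iw_ia_i=\mu$.

For $r_i>0$, Lemma B.2 below provides functions $G_{i,p}\in\mathcal F_{a_i,\,a_i+L-\mu}$, $p\in U$, with $\nabla G_{i,p}(p)=0$. Their values and gradients at distance at least $r_i$ from $U$ do not depend on $p$. For $r_i=0$ we have $a_i=0$, and we put $G_{i,p}=0$. Define

$$
F_i^p=G_{i,p}+\tfrac{\mu-a_i}2\|\cdot\|^2\in\mathcal F_{\mu,L}.
$$

The added quadratics cancel in the weighted sum. The global loss is therefore $\sum_iw_iG_{i,p}$, and its minimizer is $p$.

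**Step 2: The runs coincide.** Let $Q$ be a countable dense subset of $U$ containing the vertices. For almost every random seed, the floors and guarantees hold on all the instances $(F_i^p)$, $p\in Q$. Fix such a seed.

Suppose that these runs agree up to some step. The next client $i$ and model $\theta$ are then common to all of them. The floors give $\|\theta-p\|\ge r_i$ for all $p\in Q$, so $\operatorname{dist}(\theta,U)\ge r_i$. The answer is thus common as well. By induction, the runs and their final models coincide.

**Step 3: The errors.** Let $\theta$ be the final model of client $i$. If $r_i>0$, write $\theta=y+sn$, where $y$ is the projection of $\theta$ onto $U$, $\|n\|=1$ and $s\ge r_i$. By (6) below, $y-Dn\in U$. This point is at distance $s+D$ from $\theta$, so the density of $Q$ gives $e_i\ge r_i+D$.

For any client, the relations $\sum_kp_k=0$ and $\|p_k\|=J_dD$ give

$$
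\frac1{d+1}\sum_k\|\theta-p_k\|\ge\frac1{d+1}\sum_k\frac{\langle p_k-\theta,p_k\rangle}{J_dD}=J_dD .
$$

After taking expectations over the seed, some vertex instance has expected error at least $J_dD$. In particular, $e_i\ge J_dD$. ∎

### B.3 Proofs of the corollaries

For Corollary 1, $L$-smoothness shows that the mechanism respects the floors $r_i=\sqrt{2\epsilon_i/L}$. By Theorem 2, strong convexity and Jensen's inequality, the worst-case expected excess loss is at least $\frac\mu2J_d^2D^2\ge\mu D^2/8$. Now apply Proposition 1(b).

For Corollary 2, Theorems 1 and 2 show that the guarantee is possible exactly when $J_dD<r$. Put $t=\sqrt{2+2k}$. By Proposition 1(a), the condition is $k=t^2/2-1<j(1+t)$, that is, $t<j+\sqrt{(1+j)^2+1}$. At equality, $k=j(1+t)=k_d$. ∎

### B.4 Proof of Theorem 3

Write $m=(L+\mu)/2$ and $\delta=(L-\mu)/2$, so that $\lambda=\delta/m$. For a uniform unit vector $u$ and a fixed $x$, we have $\Pr(|\langle x,u\rangle|>\varepsilon\|x\|)\le2e^{-d\varepsilon^2/2}$ (Ball, 1997, Lemma 2.2).

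**Step 1: Comparing $\rho$ and $D$.** Let $\chi(s,r)=\sqrt{s^2+r^2}-s$, which is non-increasing in $s$. Equation (3) is equivalent to $2\rho=(\kappa-1)\sum_iw_i\chi(\rho,r_i)$. Since $\psi(2\rho,r)=\chi(2\rho+r,r)\le\chi(\rho,r)$, we get $D\le2\rho$.

Let $c=\sqrt2-1$, so that $4c^2<1$. For $r>0$,

$$
\frac{r^2}{\psi(2c\rho,r)}=\sqrt{(2c\rho+r)^2+r^2}+2c\rho+r\le4c\rho+\frac rc\le\frac{\rho+r}c\le\frac{r^2}{c\,\chi(\rho,r)} .
$$

Thus $\psi(2c\rho,r)\ge c\,\chi(\rho,r)$, and so $D\ge2c\rho$.

**Step 2: Part (a).** With the stated probability, $|\langle\theta^*,z\rangle|\le\varepsilon R$. Then $t_i=s_i-\langle\theta^*,z\rangle$ lies in $[r_i,r_i+2\varepsilon R]$. All models of client $i$, and their affine combinations, lie in a hyperplane at distance $t_i$ from $\theta^*$. This proves the first property.

Let $P$ be the orthogonal projection onto $z^\perp$, and let $\hat y$ minimize $G$. Each map $\Phi_i(x)=x-\nabla F_i(x)/m$ is $\lambda$-Lipschitz. The optimality conditions give

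$$
\hat y=P\sum_iw_i\Phi_i(\hat y+s_iz),\qquad \theta^*=\sum_iw_i\Phi_i(\theta^*).
$$

Hence $\xi=\|\hat y-P\theta^*\|$ satisfies $\xi\le\lambda\sum_iw_i\sqrt{\xi^2+t_i^2}$. If $\xi>\rho$, then (3) gives $\xi\le\rho+\lambda(\xi-\rho)+2\lambda\varepsilon R$. In either case $\xi\le\rho+(\kappa-1)\varepsilon R$. It follows that $\|\hat y\|\le\frac52R$ and

$$
\|\hat y+s_iz-\theta^*\|\le\sqrt{r_i^2+\rho^2}+(\kappa+1)\varepsilon R .
$$

On $z^\perp$, the function $G$ is $L$-smooth and $\mu$-strongly convex. The output $y_T$ of Nesterov's method therefore satisfies $G(y_T)-G(\hat y)\le m\|\hat y\|^2e^{-T/\sqrt\kappa}$ (Bubeck, 2015, Theorem 3.18). Strong convexity gives $\|y_T-\hat y\|\le4\sqrt\kappa\,R\,e^{-T/(2\sqrt\kappa)}$, which completes (a).

**Step 3: The instances for part (b).** Translate coordinates so that $\theta^\circ=0$, and let $\rho'=(1-\kappa\varepsilon)\rho$. By (3) and $(1-\lambda)\kappa\ge1$,

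$$
\lambda\sum_iw_i\sqrt{r_i^2+\rho'^2}\ge\rho-\lambda\kappa\varepsilon\rho\ge\rho'+\varepsilon\rho\ge\frac{\rho'}{1-\varepsilon}.
$$

We can thus choose $0\le h_i\le(1-\varepsilon)\sqrt{r_i^2+\rho'^2}$ with $\lambda\sum_iw_ih_i=\rho'$.

For a unit vector $u$, put $p=\rho'u$ and $E_i=\{x:\|x\|\ge r_i,\ |\langle x,u\rangle|\le\varepsilon\|x\|\}$. Then $p\notin E_i$, and

$$
\|x-tu\|^2\ge(1-\varepsilon)(r_i^2+t^2)\qquad(x\in E_i,\ t\in\mathbb R). \tag{5}
$$

Prescribe value $0$ and gradient $0$ on $E_i$, and value $f$ and gradient $-h_iu$ at $p$. With $(a,b)=(-1,1)$, the only nontrivial conditions of Lemma B.1 are

$$
\tfrac12h_i^2-\tfrac14\|x-(\rho'+h_i)u\|^2\le f\le\tfrac14\|x-(\rho'-h_i)u\|^2-\tfrac12h_i^2\qquad(x\in E_i).
$$

By (5), a suitable $f$ exists if $2h_i^2\le(1-\varepsilon)(r_i^2+\rho'^2+h_i^2)$. This holds by the choice of $h_i$.

Let $\varphi_i\in\mathcal F_{-1,1}$ be the extension, and set $F_i^u=\frac m2\|\cdot\|^2+\delta\varphi_i\in\mathcal F_{\mu,L}$. The global gradient at $p$ is $(m\rho'-\delta\sum_iw_ih_i)u=0$. So $p$ is the optimum, and it lies in the permitted ball.

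**Step 4: Concluding part (b).** Run the mechanism on the quadratic instance, and draw $u$ uniformly and independently. With probability at least $1-\zeta-2Me^{-d\varepsilon^2/2}$, all models handed to each client $i$ lie in $E_i$. Some fixed $u$ achieves at least this probability. On this event, the run on $(F_i^u)$ is identical. By (5), every model of client $i$ then has error at least

$$
\sqrt{(1-\varepsilon)(r_i^2+\rho'^2)}\ge(1-2\kappa\varepsilon)\sqrt{r_i^2+\rho^2}. \qquad ∎
$$

### B.5 Deferred proofs of lemmas

**Lemma B.1 (Known extension theorem).** *Let $a<b$ be nonzero, and let values $f_x$ and vectors $g_x$ be given on a set $E\subseteq\mathbb R^d$. Suppose that for all $x,x'\in E$,*

$$
\frac{ab}{2(b-a)}\Big\|\Big(x'-\frac{g_{x'}}b\Big)-\Big(x-\frac{g_x}a\Big)\Big\|^2\le\Big(f_{x'}-\frac{\|g_{x'}\|^2}{2b}\Big)-\Big(f_x-\frac{\|g_x\|^2}{2a}\Big).
$$

*Then some function in $\mathcal F_{a,b}$ has these values and gradients on $E$.*

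*Proof.* Azagra et al. (2018, Theorem 2.4) show that data $(\tilde f,\tilde g)$ on an arbitrary set extend to a convex function with $\Lambda$-Lipschitz gradient if, for all $x,x'$,

$$
\tilde f_{x'}\ge\tilde f_x+\langle\tilde g_x,x'-x\rangle+\|\tilde g_{x'}-\tilde g_x\|^2/(2\Lambda).
$$

Take $\tilde f_x=f_x-\frac a2\|x\|^2$, $\tilde g_x=g_x-ax$ and $\Lambda=b-a$. Their condition and ours are both equivalent to

$$
f_x+\langle g_x,z-x\rangle+\tfrac a2\|z-x\|^2\le f_{x'}+\langle g_{x'},z-x'\rangle+\tfrac b2\|z-x'\|^2\quad\text{for all }z,
$$

as one sees by minimizing the difference over $z$. Add $\frac a2\|\cdot\|^2$ to their extension. ∎

**Lemma B.2 (Hiding the minimizer in a body of constant width).** *Let $U$ have constant width $D$, and let $r,\Lambda>0$. Put $\psi=\psi(D,r)$, $a=\Lambda\psi/D$ and $b=a+\Lambda$. There are functions $G_p\in\mathcal F_{a,b}$, $p\in U$, with $\nabla G_p(p)=0$, whose values and gradients on $\{x:\operatorname{dist}(x,U)\ge r\}$ do not depend on $p$.*

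*Proof.* **Step 1: Geometry.** Let $n$ be an outer unit normal of $U$ at a boundary point $y$. The width in direction $n$ is $D$, so some $\tilde y\in U$ has $\langle y-\tilde y,n\rangle=D$. Since $\|y-\tilde y\|\le D$, this forces

$$
\tilde y=y-Dn\in U. \tag{6}
$$

Every point of $\Sigma=\{x:\operatorname{dist}(x,U)=r\}$ is uniquely of the form $x=y+rn$ with such $y$ and $n$.

**Step 2: Constants.** Define

$$
\alpha=\frac{D(r-\psi)}{2\psi},\qquad\beta=\frac{D(r-\psi)}{2(\psi+D)},\qquad A=D+r+\alpha,\qquad B=r-\beta .
$$

Both $\alpha$ and $\beta$ are positive, and (4) gives $2\alpha\beta=D^2$. Since $A-B=D+\alpha+\beta$,

$$
(A-B)^2=(D+\alpha)^2+(D+\beta)^2. \tag{7}
$$

Next, $\psi A=(\psi+D)B=\psi r+D(r+\psi)/2$, so $v:=aA=bB$ is positive. With $c=ab/(2\Lambda)$ we have $v=2c(A-B)$, and therefore

$$
\frac{v^2}{2a}=cA(A-B),\qquad\frac{v^2}{2b}=cB(A-B).
$$

**Step 3: Interpolation.** At $x=y+rn\in\Sigma$, prescribe value $0$ and gradient $vn$. At $p\in U$, prescribe gradient $0$ and value $-c\,[(D+\beta)^2+B(A-B)]$. For $x\in\Sigma$,

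$$
x-g_x/b=y+\beta n,\qquad x-g_x/a=(y-Dn)-\alpha n .
$$

The first point is within $\beta$ of $U$. By (6), the second is within $\alpha$ of $U$. The condition of Lemma B.1 is trivial for the pair $(p,p)$. After division by $c$, and using (7) in the last line, the other conditions read

$$
\begin{aligned}
\|(x'-g_{x'}/b)-(x-g_x/a)\|^2&\le(D+\alpha+\beta)^2,\\
\|(x'-g_{x'}/b)-p\|^2&\le(D+\beta)^2,\\
\|p-(x-g_x/a)\|^2&\le(D+\alpha)^2,
\end{aligned}
$$

for $x,x'\in\Sigma$. Each follows from the triangle inequality, because $U$ has diameter $D$. Let $\tilde G_p\in\mathcal F_{a,b}$ be the resulting extension.

**Step 4: Gluing.** Fix $p^\circ\in U$. Let $G_p$ equal $\tilde G_p$ on the convex set $C=\{x:\operatorname{dist}(x,U)\le r\}$, and $\tilde G_{p^\circ}$ outside it. The two functions have the same values and gradients on $\partial C=\Sigma$, so $G_p$ is continuously differentiable.

The set $C$ divides any line into at most three intervals. Along the line, parametrized by arc length, the derivative of $G_p$ is continuous and has difference quotients in $[a,b]$ on each interval. The same bounds then hold on the whole line. Hence $G_p\in\mathcal F_{a,b}$, and the remaining properties hold by construction. ∎
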